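\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\diam}{\mathit{diam}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\slack}{\mathit{slack}}
\newcommand{\Ex}{\mathbb{E}}

\begin{document}

\title{A Nearly Optimal Approximation Scheme for Fair $k$-median Problem\\ in Doubling Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fair $k$-median problem asks for a cheap clustering in which each of $l$ groups has a prescribed share of every cluster. In doubling dimension $d$, Wu, Feng and Wang [2022] obtained a $(1+\epsilon)$-approximation without fairness violation in time $n^{l(\log n/\epsilon)^{O(d)}}$. In this paper, we obtain the same guarantee in time $n\,(l\log n)^{O(l)}\,2^{O(l\epsilon^{-d}\log^{d-1}k)}$ for every fixed $d\ge2$. For fixed $l$ and $\epsilon$, this is near-linear in $n$ and quasi-polynomial in $k$, whereas earlier near-linear schemes are exponential in $k$. The dimension may be measured in the sense of Assouad, and for that measure we prove that the exponent $d-1$ is optimal under the Exponential Time Hypothesis, for every real $d>2$ and already for two groups. Under this hypothesis, dimension two is therefore the exact threshold for a polynomial-time scheme. The algorithm combines a split-tree with thin boundaries and a repair lemma that recovers exact fairness from rounded counts.
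\end{abstract}

\section{Introduction}

Clustering divides the points of a metric space into sets of nearby points. When the points stand for people, a cheap clustering may leave a protected group almost absent from some clusters. \emph{Fair} clustering excludes such solutions by constraining the composition of each cluster.

\cite{CKLV} introduced constraints of this kind for two groups. \cite{Bercea} and \cite{Bera} studied the $(\alpha,\beta)$-proportional model, in which the share of group $i\in[l]$ in every cluster must lie between $\alpha_i$ and $\beta_i$. They gave constant-factor approximations with an additive violation of the constraints. Without violation, \cite{WFW} and \cite{DMV} obtained ratio $O(\log k)$ in general metrics in time $n^{O(l)}$. For the related pairwise model, \cite{Vak} recently obtained this ratio in polynomial time.

Two kinds of approximation schemes without violation are known. For doubling dimension $d$, \cite{WFW} gave a quasi-polynomial time approximation scheme (QPTAS) with running time $\tilde O(n^{l(\log n/\epsilon)^{O(d)}})$. The other schemes are exponential in $k$. \cite{BFS} gave one for $\mathbb R^d$ with running time $2^{\tilde O(k/\epsilon^{O(1)})}(kl)^{O(kl)}nd\log n$, and \cite{BGI} gave parameterized schemes for further metrics. By comparison, unconstrained $k$-median has a near-linear time scheme in all doubling metrics (\cite{CFS}), and \cite{CA} gave a polynomial-time scheme (PTAS) for uniform capacitated $k$-median in the plane. We determine how much of the quasi-polynomial running time is needed in the fair case.

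\section{Results and Techniques}

We state the results for $(\kappa,d)$-homogeneous metrics (Definition~\ref{def:dim}). They include all metrics of doubling dimension $d$ and all subsets of $d$-dimensional normed spaces. Hidden constants depend only on $\kappa$ and $d$.

\begin{theorem}\label{thm:alg}
Fix $\kappa$ and $d\ge2$. Given an instance of size $n$ of the fair $k$-median problem with $k\ge 2$ in a $(\kappa,d)$-homogeneous metric, and $0<\epsilon<1$, a randomized algorithm returns a solution without fairness violation in expected time
\[
n\cdot(l\log n)^{O(l)}\cdot 2^{O(l\,\epsilon^{-d}\log^{d-1}k)}.
\]
With probability at least $1/2$, the solution is a $(1+\epsilon)$-approximation.
\end{theorem}

For fixed $l$ and $\epsilon$, the time is $n^{1+o(1)}$ whenever $\log k=o(\log^{1/(d-1)}n)$. For $d=2$ it is $n(l\log n)^{O(l)}k^{O(l/\epsilon^2)}$, which gives a PTAS for unrestricted $k$.

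\begin{theorem}\label{thm:low}
There is an absolute constant $\epsilon_0>0$ such that for every real $d>2$ there is a $\kappa$ with the following property. Under the Exponential Time Hypothesis (ETH), for no $\gamma>0$ can the fair $k$-median problem in $(\kappa,d)$-homogeneous metrics be approximated within $1+\epsilon_0$ in time $2^{O(\log^{d-1-\gamma}n)}n^{O(1)}$. This holds for $l=2$ and $\alpha_i=\beta_i=1/2$. Under randomized ETH it holds for randomized algorithms.
\end{theorem}

Since $k\le n$, the power of $\log k$ in Theorem~\ref{thm:alg} cannot be lowered for any $d>2$, and no such $d$ admits a PTAS.

Our algorithm follows the plan of \cite{WFW}: a dynamic program on a split-tree with portals (\cite{ARR,Talwar}), and then a flow computation. There are three changes. First, we cut around the densest parts of an unconstrained solution first, so that only $O(\log k)$ large scales can separate a given pair. The count telescopes as in \cite{FRT}. Second, we perturb each cut by random bumps on nets, similar to those in the embedding of \cite{Assouad}. This makes the cut thin at every place and scale, and a block needs only $O(\epsilon^{-d}\log^{d-1}k)$ portals. We describe the flow through them with $O(1)$ bits per portal and group on average. This uses the tree representation of transport (\cite{Charikar}) and a counting argument in the style of \cite{KT}. Third, we store only one exact count per block, the total number of clients it serves. Rounded counts were used by \cite{CA} for capacities, and by \cite{KRS} for fair $k$-center at the price of a fairness error. Our repair lemma avoids such an error: it is enough to know the slack of each constraint up to a factor $1+\Theta(1/(kl))$.

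For the lower bound, we route an exact cover instance through a network of \cite{Benes} of length $M$. One such gadget creates a relative gap of order $1/M$. We nest $M$ levels of gadgets, in the manner of the spaces of \cite{Laakso}, so that the gaps add up to a constant. Running times governed by a fractional dimension were studied for other problems by \cite{SS}.

\section{Preliminaries}

In a metric space $(X,\dist)$, let $B(x,r)$ be the closed ball of radius $r$ around $x$. A set is \emph{$r$-separated} if its pairwise distances are at least $r$. Logarithms are to base two.

\begin{definition}[homogeneous metric]\label{def:dim}
A metric is $(\kappa,d)$-homogeneous if, for all $0<r\le R$, every $r$-separated subset of a ball of radius $R$ has at most $\kappa(R/r)^d$ points.
\end{definition}

This is the condition that defines Assouad dimension. A metric has doubling dimension at most $d$ if each ball is covered by $2^d$ balls of half the radius. Iterating the cover shows that it is then $(4^d,d)$-homogeneous. Conversely, a $(\kappa,d)$-homogeneous metric has doubling dimension at most $d+\log\kappa$.

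\begin{definition}[fair vector]
Let $\boldsymbol\alpha,\boldsymbol\beta\in[0,1]^l$. The size of $Y\in\mathbb R^l$ is $|Y|=\sum_iY_i$. The vector $\slack(Y)\in\mathbb R^{2l}$ lists the numbers $Y_i-\alpha_i|Y|$ and $\beta_i|Y|-Y_i$. We call $Y$ fair if $Y\in\mathbb Z_{\ge0}^l$ and $\slack(Y)\ge0$.
\end{definition}

\begin{definition}[the fair $k$-median problem]
The input consists of clients $\mathcal C$ and facilities $\mathcal F$ in a metric space, $n$ in total, a type in $[l]$ for each client, and $k,\boldsymbol\alpha,\boldsymbol\beta$. A solution is a map $\mu:\mathcal C\to\mathcal F$ using at most $k$ facilities, such that the vector of type counts of every cluster $\mu^{-1}(f)$ is fair. Its cost is $\sum_c\dist(c,\mu(c))$, and $\OPT$ is the least cost.
\end{definition}

The map $\slack$ is linear, so a union of fair clusters is fair. Hence an instance is feasible exactly when $\mathcal C$ is a fair cluster, which we assume. In time $O(nl)$ we round each $\alpha_i$ up and each $\beta_i$ down to the nearest fraction with denominator at most $n$. This does not change which clusters are fair. Afterwards, every nonzero slack of a fair vector of size at most $n$ lies in $[1/n,n]$. Distance queries, real arithmetic and uniform sampling take unit time.

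\section{An Approximation Scheme for Fair $k$-median Problem in Doubling Metrics}

We assume that $\epsilon$ is below a small constant and prove ratio $1+O(\epsilon)$. Rescaling $\epsilon$ then gives Theorem~\ref{thm:alg}. Put $\delta=1/\log k$ and fix an optimal solution.

\subsection{Split-tree Decomposition}

We begin with preprocessing. The algorithm of \cite{Indyk} finds $O(k)$ centers whose unconstrained cost is within a constant factor of the best cost with $k$ centers. It takes time $\tilde O(nk)$ and, after repetition, succeeds with probability $0.9$. We apply it to $\mathcal C$, assume success, and replace each center by its nearest facility. By the triangle inequality, the resulting set $A$ satisfies $a:=\sum_c\dist(c,A)=O(\OPT)$.

Let $A(c)$ be the point of $A$ nearest to $c$. Let $a'$ be the largest value of $\dist(A(c),A(c'))$ over clients $c,c'$ in a common optimal cluster. Then $a'\le a+\OPT$. Also $\OPT\le a+na'$, since each optimal cluster can be sent to $A(c)$ for one of its clients $c$. If $\OPT=0$, then $c\mapsto A(c)$ is fair and has cost zero, and we test this first. Otherwise, as $a'$ has $O(k^2)$ possible values, we can list $O(k^2\log n)$ numbers $G$, all with $a=O(G)$, one of which lies in $[\OPT,2\OPT]$. We try all of them and analyze that one.

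Next we move the points to a small set, as in \cite{HM}. Delete the facilities farther than $a+G$ from $A$, which the optimum does not use. Scan the remaining points. If an earlier site lies within $\epsilon(\dist(x,A)+G/n)$ of the current point $x$, move $x$ there. Otherwise make $x$ a \emph{site}. The set $V$ of sites is $(\epsilon G/n)$-separated. Grouping sites by their nearest point of $A$ and by $\lfloor\log(\dist(x,A)+G/n)\rfloor$ shows that $K:=|V|=O(k\epsilon^{-d}\log n)$. The moves change the cost of any solution by at most $\epsilon$ times its original cost plus $O(\epsilon G)$. If $u_c$ and $v_c$ are the sites of $c$ and of its optimal facility, then
\begin{equation}\label{eq:opt}
\sum_c\dist(u_c,v_c)\le\OPT+O(\epsilon G)\le2G,\qquad \sum_c\dist(u_c,A)=O(G).
\end{equation}
Join sites at distance at most $2G$. Each \emph{component} of this graph has diameter at most $2KG$, and each pair $(u_c,v_c)$ lies within one component.

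A \emph{scale} is a power of two. Fix a scale $\tau_{\min}=\Theta(\epsilon G/n)$ with a small enough constant, and a scale $\tau_{\max}\in[2KG,4KG)$. Put $N_\tau=V$ for $\tau\le\tau_{\min}$. For larger $\tau$, let $N_\tau$ be a maximal $\tau$-separated subset of $N_{\tau/2}$. Link each point of $N_{\tau/2}$ to a nearest point of $N_\tau$. The sites that descend from $p\in N_\tau$ form the \emph{cell} of scale $\tau$ with center $p$. It lies in $B(p,2\tau)$ and has $O(1)$ child cells.

For a scale $R\in[\tau_{\min},\tau_{\max}]$ and $z\in N_R$, we define a random \emph{cut}
\[
\phi(x)=\dist(x,z)-(5+U)R-\sum_{\tau_{\min}\le\tau\le R}\sqrt{\tau/R}\sum_{p\in N_\tau}U_{\tau,p}\max\{0,3\tau-\dist(x,p)\},
\]
where $U$ and all $U_{\tau,p}$ are independent and uniform in $[0,1]$. At each site only $O(1)$ terms of each scale are nonzero. So $\phi$ is $O(1)$-Lipschitz, and its \emph{region} $\{x\in V:\phi(x)\le0\}$ contains $V\cap B(z,5R)$ and lies in $B(z,c_1R)$ for a constant $c_1$.

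For scales $\rho\le t\le R$, put $\lambda=\epsilon^{-1}\rho(R/t)^{1/16}$. A cell of scale $\rho$ is \emph{$t$-close} to $\phi$ if $\lambda>\delta R$ and the cell contains a site $x\in B(z,5c_1R)$ with $|\phi(x)|<\lambda$. This forces $\rho\ge(\epsilon\delta)^2R$. Let $I_{t,\rho}$ count the ordered pairs of such cells, equal or not, that are within distance $4c_1t$ of each other. The \emph{thickness} of $\phi$ is
\[
\sum_{\rho\le t\le R}(R/t)^{1/16}\sqrt{I_{t,\rho}}.
\]

\begin{lemma}\label{lem:thin}
For some $m=\Theta(\epsilon^{-d}\log^{d-1}k)$, the expected thickness is at most $m/2$.
\end{lemma}
\begin{proof}
Fix $t,\rho$ with $\lambda>\delta R$, and put $Z=(R/\rho)^d\lambda/R$. A $t$-close cell has one of $O(R/\rho)^d$ possible centers $p$. Since $\rho\le\lambda$, its center satisfies $|\phi(p)|=O(\lambda)$. This event has probability $O(\lambda/R)$ over the choice of $U$.

Let $p,q$ be distinct centers at distance $D=O(t)$. Choose a scale $\tau=\Omega(D)$ with $\tau_{\min}\le\tau\le\min\{R,D/5\}$, and a point $p'\in N_\tau$ within $2\tau$ of $q$. The variable $U_{\tau,p'}$ does not affect $\phi(p)$, and its coefficient in $\phi(q)$ has absolute value at least $\tau^{3/2}R^{-1/2}$. Thus, given $\phi(p)$, the event $|\phi(q)|=O(\lambda)$ has probability $O(\lambda R^{1/2}D^{-3/2})$. There are $O(D/\rho)^d$ centers within distance $D$ of $p$. Summing over dyadic $D$ gives
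\[
\Ex I_{t,\rho}=O(Z)\Big(1+\sum_{\rho\le D\le O(t)}Z(D/R)^{d-3/2}\Big)=O\big(Z^2(t/R)^{d-3/2}\big).
\]
The term $1$ is absorbed because $Z(\rho/R)^{d-3/2}=(\lambda/\rho)(R/\rho)^{1/2}\ge1$.

Now $Z=\epsilon^{-d}(R/\lambda)^{d-1}(R/t)^{d/16}$, and $d/2-3/4-d/16\ge1/8$ for $d\ge2$. By Jensen's inequality,
\[
(R/t)^{1/16}\,\Ex\sqrt{I_{t,\rho}}=O\big(\epsilon^{-d}(R/\lambda)^{d-1}(t/R)^{1/16}\big).
\]
The sum over $\rho$ with $\lambda>\delta R$, and then the sum over $t\le R$, are geometric. The total is $O(\epsilon^{-d}\delta^{1-d})$.
\end{proof}

We resample each cut until its thickness is at most $m$. By Markov's inequality, this at most doubles the probability of any event. Considering $U$ again, a region of scale $R$ contains exactly one of two given sites $u,v$ with probability $O(\dist(u,v)/R)$.

The \emph{split-tree} is a binary tree whose nodes are subsets of $V$, called \emph{blocks}. Its \emph{top} blocks form an arbitrary binary tree with root $V$ and the components as leaves. We then process the scales $R$ from $\tau_{\max}$ down to $\tau_{\min}$. At scale $R$, sort the cuts by decreasing \emph{weight} $|A\cap B(z,3R)|$. In each current leaf, the regions claim their unclaimed sites in this order. When a region claims some but not all of the unclaimed set $Q$, the block $Q$ gets two children, the claimed part and the rest. Both children are said to have scale $R$.

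The regions of each scale cover $V$, and those of scale $\tau_{\min}$ are single sites. So the final leaves are single sites, and there are fewer than $2K$ blocks. A block that is split at scale $R$ lies in a region of scale $2R$, or in a component if $R=\tau_{\max}$. It therefore has diameter at most $4c_1R$ and meets $O(1)$ regions of scale $R$. Hence each root-to-leaf path has $O(1)$ blocks of each scale.

\begin{lemma}\label{lem:sep}
Let $u\ne v$ be sites of one component. The scale at which they are separated has expectation $O(\dist(u,v)\log k+\dist(u,A))$.
\end{lemma}
\begin{proof}
It suffices to consider scales $R\ge\max\{\dist(u,v),\dist(u,A)\}$. Suppose that
\begin{equation}\label{eq:half}
|A\cap B(u,R)|>\tfrac12|A\cap B(u,(c_1+4)R)|.
\end{equation}
Some point of $N_R$ is within $2R$ of $u$. Its region contains $u$, and its weight is at least $|A\cap B(u,R)|$. Let $z$ be the center of the first region that contains $u$ or $v$. Its weight is no smaller, and $B(z,3R)\subseteq B(u,(c_1+4)R)$. By \eqref{eq:half}, the balls $B(z,3R)$ and $B(u,R)$ intersect. So $u,v\in B(z,5R)$, and they are not separated at scale $R$.

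Whenever \eqref{eq:half} fails, the positive integer $|A\cap B(u,R)|$ doubles within $O(1)$ scales. This happens at $O(\log k)$ scales. Each contributes $R\cdot O(\dist(u,v)/R)$ to the expectation, since only $O(1)$ of its regions can contain $u$ or $v$.
\end{proof}

We now choose the portals. For a non-top block $Q$ of scale $t$, define the \emph{tolerance} of $x\in Q$ by
\[
\sigma_Q(x)=\epsilon\min\Big\{t,\ \min_\phi\,(t/R_\phi)^{1/16}\big(\delta R_\phi+|\phi(x)|\big)\Big\}\ \ge\ \epsilon\delta t.
\]
Here $\phi$ ranges over the cuts that split proper ancestors of $Q$, and $R_\phi$ is the scale of $\phi$. The forest $\mathcal P_Q$ has as roots the $O(1)$ cells of scale $t$ that meet $Q$. A cell of scale $\rho$ is \emph{expanded} if it contains a site $x\in Q$ with $\sigma_Q(x)<\rho$. In that case its child cells that meet $Q$ are added to the forest. In each $P\in\mathcal P_Q$ we pick a \emph{portal} $o_P\in P\cap Q$.

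For the analysis, consider the pairs $(u_c,v_c)$ with exactly one end in $Q$. Let $e_Q$ be the sum of $\sigma_Q$ over these ends.

\begin{lemma}\label{lem:portal}
Every forest $\mathcal P_Q$ has $O(m)$ cells, and $\Ex\sum_Qe_Q=O(\epsilon G)$.
\end{lemma}
\begin{proof}
It suffices to count expanded cells. There are $O(\epsilon^{-d})$ of scale above $\epsilon t$. Any other expanded cell is $t$-close to one of the cuts $\phi$ in the definition of $\sigma_Q$. As $\diam(Q)\le4c_1t$, at most $\sqrt{I_{t,\rho}}$ cells of scale $\rho$ meet $Q$ and are $t$-close to $\phi$. By the bound on thickness, $\phi$ accounts for at most $m(t/R_\phi)^{1/16}$ cells. There are $O(1)$ such cuts of each scale, so the total is $O(m)$.

Suppose that $u=u_c$ and $v=v_c$ are separated by a cut $\phi$ of scale $R$. Then $|\phi(u)|,|\phi(v)|=O(\dist(u,v))$. The blocks that contain exactly one of $u,v$ lie below this split, and there are $O(1)$ of each scale $t\le R$. So the pair contributes $O(\epsilon)(\delta R+\dist(u,v))$ to $\sum_Qe_Q$. Now apply Lemma~\ref{lem:sep} and \eqref{eq:opt}.
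\end{proof}

\subsection{Algorithm for Fair $k$-median Problem in Doubling Metrics}

\subsubsection{Dynamic Programming State}

A \emph{load} on a block $Q$ is a map $h:Q\to\mathbb R^l$, extended by zero outside $Q$. We write $h(S)=\sum_{x\in S}h(x)$. The load $w_Q$ counts the clients of each type at each site of $Q$. Fix a site $o_Q\in Q$. Let $W_Q(h)$ be the least total cost of $l$ flows on $Q$, one per type, with net outflow $h(x)$ at every $x\ne o_Q$. This is a seminorm, and
\begin{equation}\label{eq:norm}
W_Q(h)\le\diam(Q)\sum_x\|h(x)\|_1,\qquad W_Q(h')\le W_{Q'}(h')+\diam(Q)\|h'(Q')\|_1
\end{equation}
for any load $h'$ on a child $Q'$. Let $D_Q$ be the diameter of the parent of $Q$, with $D_V=\diam(V)+1$.

\begin{lemma}\label{lem:sketch}
There is a constant $c_2$ with the following property. For every non-top block $Q$ and every $E>0$, we can list a set $\mathcal S(Q,E)$ of $l^{O(l)}2^{O(lm)}$ loads such that, whenever $c_2\sum_x\sigma_Q(x)\|g(x)\|_1\le E$, some $\tilde g\in\mathcal S(Q,E)$ satisfies
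\[
W_Q(g-\tilde g)\le E,\qquad l^2D_Q\|g(Q)-\tilde g(Q)\|_\infty\le E.
\]
\end{lemma}
\begin{proof}
Let $t$ be the scale of $Q$, and put $e=E/c_2$ and $\omega=e/(l|\mathcal P_Q|)$. For a cell $P$ of scale $\rho_P$, put $a_{P,i}=\rho_Pg_i(P)/\omega$. Let $o'_P$ be the portal of its parent, or $o_Q$ if $P$ is a root. Let $q_i$ be $g_i(Q)$ rounded down to a multiple of $E/(4c_1l^2t)$. Define
\[
\tilde g_i=q_i\mathbf 1_{o_Q}+\sum_{P\in\mathcal P_Q}\lfloor a_{P,i}\rfloor\frac{\omega}{\rho_P}\big(\mathbf 1_{o_P}-\mathbf 1_{o'_P}\big).
\]
The second inequality holds because $D_Q\le4c_1t$. Without any rounding, the sum would telescope to $g$ with the mass of each leaf cell moved to its portal. A leaf cell has $\rho_P\le\sigma_Q(x)$ for all $x\in P\cap Q$, so this move costs at most $4e$. Each floor costs $O(\omega)$, since $\dist(o_P,o'_P)=O(\rho_P)$. Thus $W_Q(g-\tilde g)=O(e)$, which is at most $E$ for large $c_2$.

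It remains to list the possible outcomes. The sum of $|a_{P,i}|$ over leaf cells and types is at most $l|\mathcal P_Q|$. So the floors at the leaves form an integer vector of dimension and $\ell_1$-norm $O(lm)$, and there are $2^{O(lm)}$ such vectors. At an expanded cell, $a_{P,i}$ is twice the sum of the values at its $O(1)$ children. Its floor therefore has $O(1)$ possible values, given their floors. Finally $|g_i(Q)|\le e/(\epsilon\delta t)$, so $q_i$ has $O(l^2/(\epsilon\delta))\le l^22^{O(m)}$ possible values.
\end{proof}

Put $\Delta=\epsilon G/K$, $\eta=1/(2kl)$ and $\chi=1+\eta/2$. A \emph{label} of $Q$ is a tuple $(j,\Gamma,E,g,\boldsymbol b)$ with the following parts.
\begin{enumerate}
\item The integer $j\in[0,k]$ bounds the number of open facilities in $Q$.
\item The cost bound $\Gamma$ and the error bound $E$ are multiples of $\Delta$ in $[0,3G]$.
\item The load $g$ approximates the traffic between $Q$ and its complement. For a top block, $E=0$ and $g=0$. Otherwise, $E>0$ and $g\in\mathcal S(Q,E)$.
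\item The vector $\boldsymbol b\in[0,n]^{2l}$ approximates the slacks. Each entry is $0$ or $\chi^i/n$ for an integer $i\ge0$.
\end{enumerate}
An integer vector $Y$ with $0\le|Y|\le n$ \emph{fits} the label if
\begin{equation}\label{eq:fit}
\boldsymbol b\le\slack(Y)\le\chi\boldsymbol b,\qquad l^2D_Q\|w_Q(Q)-Y-g(Q)\|_\infty\le E.
\end{equation}
Such a vector is fair. A size $s$ is \emph{admissible} if some vector of size $s$ fits. For a given $s$, condition \eqref{eq:fit} confines each $Y_i$ to an interval, so admissibility can be tested in time $O(l)$.

The table entry $DP[Q,j,\Gamma,E,g,\boldsymbol b]$ is a set of admissible sizes. At a leaf it contains $0$ if $0$ is admissible. It contains the positive admissible sizes if $j\ge1$ and the site holds a facility.

\subsubsection{Computing Table Entries}

Let $Q$ have children $Q_1,Q_2$, whose labels we mark with subscripts. Put $D=\diam(Q)=D_{Q_1}=D_{Q_2}\le D_Q$, $\hat E=E+E_1+E_2$ and $h=g_1+g_2-g$. The three labels are \emph{consistent} if
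\begin{enumerate}
\item[(C1)] $j_1+j_2\le j$ and $\boldsymbol b_1+\boldsymbol b_2\le\chi\boldsymbol b$;
\item[(C2)] $l^2D\|h(Q)\|_\infty\le\hat E$;
\item[(C3)] $\Gamma\ge\Gamma_1+\Gamma_2+W_Q(h)+3\hat E$.
\end{enumerate}
An admissible size $s$ belongs to the entry of $Q$ if $s=s_1+s_2$, where $s_1,s_2$ belong to entries of the children with consistent labels. The next lemma is the reason why the counts of the individual types need not be stored.

\begin{lemma}[repair]\label{lem:repair}
Let $y_1,\dots,y_j$ be fair vectors with sum $Y^0$, where $j\le k$. Let $Y$ be an integer vector with $|Y|=|Y^0|$ and $\slack(Y)\ge(1-\eta)\slack(Y^0)$. Then there are fair vectors $y'_1,\dots,y'_j$ with sum $Y$ such that $|y'_f|=|y_f|$ for all $f$, and
\[
\sum_f\|y'_f-y_f\|_1\le l\,\|Y-Y^0\|_1.
\]
They can be found by one min-cost flow computation.
\end{lemma}
\begin{proof}
We may assume $|Y|>0$. Put $s_f=|y_f|$. We seek an integer matrix with row sums $s_f$, column sums $Y_i$, and entry $(f,i)$ in the interval $J_{f,i}=[\lceil\alpha_is_f\rceil,\lfloor\beta_is_f\rfloor]$.

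The vector $Z=Y-(1-\eta)Y^0$ has size $\eta|Y|$ and nonnegative slacks. The real matrix with rows
\[
z_f=(1-\eta)y_f+\frac{s_f}{|Y|}Z
\]
has the required row and column sums. Moreover,
$z_{f,i}\ge(1-\eta)\lceil\alpha_is_f\rceil+\eta\alpha_is_f\ge\lceil\alpha_is_f\rceil-\eta$,
and likewise $z_{f,i}\le\lfloor\beta_is_f\rfloor+\eta$. By integrality of flows, $z$ is the mean of a random integer matrix with the same row and column sums and with entries $\lfloor z_{f,i}\rfloor$ or $\lceil z_{f,i}\rceil$. Each entry leaves $J_{f,i}$ with probability at most $\eta$. Since $kl\eta<1$, in some outcome no entry does.

Among the feasible integer matrices, take $y'$ closest to $y$ in $\ell_1$. This is a min-cost flow problem. View $y'-y$ as a flow in the bipartite graph of rows and columns, directed according to sign. It is conserved at each row. It has no directed cycle, because cancelling one would move entries toward $y$ and keep them in their intervals. So it consists of $\|Y-Y^0\|_1/2$ unit paths, each with at most $2l$ arcs.
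\end{proof}

\begin{lemma}\label{lem:sound}
If $s\in DP[Q,j,\Gamma,E,g,\boldsymbol b]$, then there is a load $y$ on $Q$ such that
\begin{enumerate}
\item every $y(x)$ is fair, and $y$ is nonzero on at most $j$ sites, each holding a facility;
\item $y(Q)$ has size $s$ and fits the label;
\item $W_Q(w_Q-y-g)\le\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
At a leaf, $W_Q$ vanishes and any fitting vector of size $s$ will do. Otherwise, let $y^1,y^2$ be the loads given by induction for the children, and put $y^0=y^1+y^2$. Choose a vector $Y$ of size $s=|y^0(Q)|$ that fits the label of $Q$. By (C1),
\[
\slack(Y)\ge\boldsymbol b\ge\chi^{-1}(\boldsymbol b_1+\boldsymbol b_2)\ge\chi^{-2}\slack(y^0(Q))\ge(1-\eta)\slack(y^0(Q)).
\]
Lemma~\ref{lem:repair} turns $y^0$ into a load $y$ with fair values, the same support, and $y(Q)=Y$. This gives the first two properties.

For the third, we use the identity
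\[
w_Q-y^0-g=(w_{Q_1}-y^1-g_1)+(w_{Q_2}-y^2-g_2)+h.
\]
By \eqref{eq:norm} and \eqref{eq:fit}, it gives $W_Q(w_Q-y^0-g)\le\Gamma_1+\Gamma_2+\hat E+W_Q(h)$. Summing it over $Q$, and using (C2) and \eqref{eq:fit} for all three blocks, gives $l^2D\|Y-y^0(Q)\|_\infty\le2\hat E$. Hence $W_Q(y-y^0)\le Dl\|Y-y^0(Q)\|_1\le2\hat E$. Condition (C3) completes the proof.
\end{proof}

\subsubsection{Assigning Clients to Facilities}

Take a nonempty entry of the root with the least $\Gamma$. Going down the tree, we find labels and sizes that witness it. Going up, we build the load $y$ of Lemma~\ref{lem:sound}. The root is a top block, so $y(V)=w_V(V)$ and $W_V(w_V-y)\le\Gamma$. Open one facility at each site where $y\ne0$. For each type, compute an integral min-cost transportation from $w_V$ to $y$, and assign the clients accordingly. The cluster at site $x$ has type counts $y(x)$. So the solution is fair, opens at most $k$ facilities, and costs at most $\Gamma$ in the moved instance.

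We return the cheapest solution over all guesses $G$. If none is found, we return a single cluster.

\subsubsection{Analysis and Running Time}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Lemma~\ref{lem:portal}, we have $\sum_Qe_Q=O(\epsilon G)$ with probability at least $0.9$. Assume this. We derive consistent labels from the optimal solution.

Let $Y^*_Q$ count by type the clients with $v_c\in Q$. Let $j_Q$ be the number of distinct sites $v_c$ in $Q$. Round $\slack(Y_Q^*)$ down to an allowed vector $\boldsymbol b_Q$. Define a load $g_Q^*$ as follows. Each pair with exactly one end in $Q$ adds, in the type of $c$, either $+1$ at $u_c\in Q$ or $-1$ at $v_c\in Q$. Then $g_Q^*(Q)=w_Q(Q)-Y_Q^*$, and $g_Q^*=0$ for top blocks. For other blocks, let $E_Q$ be the least positive multiple of $\Delta$ that is at least $c_2e_Q$, and let $g_Q$ approximate $g_Q^*$ as in Lemma~\ref{lem:sketch}. Then $Y_Q^*$ satisfies \eqref{eq:fit}. Since $Y_Q^*=Y_{Q_1}^*+Y_{Q_2}^*$, the sizes add up and (C1) holds.

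The load $h^*=g^*_{Q_1}+g^*_{Q_2}-g^*_Q$ comes from the pairs separated at $Q$. So $h^*(Q)=0$, and $W_Q(h^*)$ is at most the total length of these pairs. Lemma~\ref{lem:sketch} and \eqref{eq:norm} now give (C2) and $W_Q(h)\le W_Q(h^*)+2\hat E$. Set $\Gamma_Q=0$ at the leaves. Elsewhere, let $\Gamma_Q$ be the least multiple of $\Delta$ allowed by (C3). Then
\[
\Gamma_V\le\sum_c\dist(u_c,v_c)+O\Big(\sum_Qe_Q+K\Delta\Big)\le\OPT+O(\epsilon G).
\]
In particular, all $\Gamma_Q$ and $E_Q$ are at most $3G$, so the labels are valid. By induction, $|Y_Q^*|$ belongs to the corresponding entry of every block. After undoing the moves, the output costs $(1+O(\epsilon))\OPT$.

We turn to the running time. Since $d\ge2$, both $k$ and $1/\epsilon$ are $2^{O(m)}$. The number of labels of a block is therefore
\[
(k+1)\cdot O(K/\epsilon)^2\cdot l^{O(l)}2^{O(lm)}\cdot O(kl\log n)^{2l}=(l\log n)^{O(l)}2^{O(lm)}.
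\]
For each triple of labels, we test consistency in time polynomial in $K$ and $l$. We form all sums $s_1+s_2$ by a fast Fourier transform in time $O(n\log n)$, and test admissibility in time $O(nl)$. Finding witnesses takes no longer. Moving the points takes time $O(nK)$. The split-tree, the repairs and the transportations take time polynomial in $K$, $l$ and $\log n$. Multiplying by the $O(K)$ blocks and the $O(k^2\log n)$ guesses gives $n(l\log n)^{O(l)}2^{O(lm)}$.
\end{proof}

\section{A Lower Bound for Fair $k$-median Problem in Doubling Metrics}

In this section we fix $d>2$, build a gadget from an exact cover instance, and then nest its copies. The notation is independent of the previous section.

\subsection{Exact Cover Gadgets}

Under ETH, 3-SAT with $N_0$ clauses cannot be solved in time $2^{o(N_0)}$ (\cite{IPZ}). We use the nearly linear PCP theorem of \cite{Dinur}, together with her degree reduction. It maps such a formula, in polynomial time, to a bounded-degree graph of $N_0\log^{O(1)}N_0$ binary constraints over a fixed alphabet. If the formula is satisfiable, then so are the constraints. Otherwise, every labeling violates a constant fraction of them.

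\begin{lemma}\label{lem:cover}
There are absolute constants $q$ and $\zeta>0$ such that the formula can be mapped in polynomial time to a set system on $N=N_0\log^{O(1)}N_0$ elements with the following properties. Sets have at most $q$ elements, and every element lies in at least one and at most $q$ sets. If the formula is satisfiable, there is an exact cover. Otherwise, no subfamily covers more than $(1-\zeta)N$ elements exactly once.
\end{lemma}
\begin{proof}
We may assume that each constraint has a satisfying pair. The elements are the vertices, the edges, and the triples $(e,v,a)$ with $v\in e$ and $a$ a letter. For each vertex $v$ and letter $a$, take the set $\{v\}\cup\{(e,v,b):e\ni v,\ b\ne a\}$. For each edge $e=uv$ and satisfying pair $(a,b)$, take $\{e,(e,u,a),(e,v,b)\}$. A satisfying labeling gives an exact cover.

Conversely, label each vertex that is covered exactly once by the letter of its set. If $u$, $v$, $e=uv$ and all triples of $e$ are covered exactly once, then $e$ is satisfied. Each element is involved in this condition for $O(1)$ edges.
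\end{proof}

All distances below are $\ell_\infty$ distances. One coordinate is called \emph{time}. The gadget has $h+1$ further coordinates, numbered $0,\dots,h$, where $h=\log N+O(1)$. Put $u_i=\lceil2^{i/(d-1)}\rceil$, and identify an \emph{address} $a\in\{0,1\}^h$ with the position $(0,u_1a_1,\dots,u_ha_h)$.

Give the sets distinct addresses whose digits $1,\dots,q$ are zero, and do the same for the elements. Each pair $(S,x)$ with $x\in S$ gets two addresses. The first is that of $S$, with the index of $x$ in $S$ written in these $q$ digits. The second is that of $x$, with the index of $S$ among the sets containing $x$ written there. The \emph{strand} of $(S,x)$ is a curve parametrized by time. It passes through the following phases, where a \emph{slot} is one unit of time and all moves are linear.
\begin{enumerate}
\item It rests at the origin for one slot, the \emph{gate slot}.
\item It moves to the address of $S$ in $u_h$ slots, and rests for one slot, the \emph{set slot}.
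\item It moves to its first address in $u_q$ slots.
\item It is routed to its second address, as described below.
\item It moves to the address of $x$ in $u_q$ slots.
\item It rests for one slot, the \emph{element slot}, and moves to the origin in $u_h$ slots.
\end{enumerate}
For phase 4, extend the map from first to second addresses to a permutation of $\{0,1\}^h$. By \cite{Benes}, every such permutation is a product of $2h-1$ permutations that each alter a single digit, with each digit used at most twice. For a factor altering digit $i$, every strand moves coordinate $0$ to its old digit in one slot. It then moves coordinate $i$ to its new value in $u_i$ slots, and resets coordinate $0$ in one slot. During the middle move, the other coordinates determine the old address. So distinct strands stay at distance at least $1$ throughout phase 4.

Strands have speed at most $1$, and the total number of slots is $M=\Theta(N^{1/(d-1)})$, with $M\ge u_h$. An \emph{edge} is the restriction of a strand to a slot, and coinciding restrictions are the same edge. The gate edge has \emph{capacity} $1$. The edges of $S$ in phase 2 have capacity $|S|/N$. All other edges have capacity $1/N$.

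A \emph{traversal} moves forward in time along strands. It may make finitely many jumps from strand to strand, each of length less than $1/2$ and not backward in time.

\begin{lemma}\label{lem:gadget}
The gadget has the following properties.
\begin{enumerate}
\item An exact cover gives a unit flow through the gadget in which each edge is empty or full.
\item At a time at least $\tau$ from both ends of a slot, distinct edges of the slot are at distance at least $\tau/M$.
\item At each time, the set of positions of the strands has at most $M^{d-1}$ points, has diameter at most $M$, and is $(O(1),d-1)$-homogeneous.
\item If a traversal leads from the edge of $S$ in the set slot to the edge of $x$ in the element slot, then $x\in S$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first property, send $1/N$ along each strand $(S,x)$ with $S$ in the cover. For the second, distinct edges can be closer than $1$ only while their strands leave or approach a common point. They do so at relative speed at least $1/M$.

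For the third, there are at most $2^h\le M^{d-1}$ strands, and all their positions have coordinates in $[0,M]$. At a fixed time there is a $\theta\in[0,1]$ such that coordinate $i$ takes values in $\{0,\theta u_i\}$, except for $O(1)$ coordinates with at most four values each. In a ball of radius $R$, a non-exceptional coordinate can separate points by $r$ only if $r\le\theta u_i\le2R$. There are at most $(d-1)\log(R/r)+O(1)$ such coordinates.

For the fourth, the two strands of a jump are at distance less than $1$ at all times spanned by the jump. From the set slot to the end of phase 4, strands of different sets are at distance at least $1$. From the start of phase 4 to the element slot, so are strands of different elements. At some time in phase 4 the traversal is on a strand. Earlier jumps preserve the set and later jumps preserve the element, so this is the strand of $(S,x)$.
\end{proof}

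\subsection{Reduction to Fair $k$-median Problem}

\subsubsection{Constructing the Instance}

We use the time coordinate and $M$ groups of $h+1$ further coordinates. Put $W=N^M$ and $\Lambda_j=M^{-4(j-1)}$. The copy of level $1$ is the gadget scaled to the time interval $[0,1]$ and drawn in group $1$, with capacities multiplied by $W$.

Cut each edge of level $j$ into $M^3$ pieces of length $\Lambda_{j+1}$, and discard the first $M$ and the last $M$ pieces. If the edge lies in a gate, set or element slot, or if $j=M$, the remaining segment is a \emph{road} with the capacity of the edge. Otherwise, replace each remaining piece by a copy of level $j+1$. This copy is scaled to the time interval of the piece and drawn in group $j+1$, while groups $1,\dots,j$ follow the piece. Its capacities are multiplied by the capacity of the edge. All capacities are integers.

The time interval of a copy is its \emph{window}. The windows of level $j$ have length $\Lambda_j$. For large $M$, their total length is at least $((1-3/M)(1-2/M^2))^M\ge1/30$. The times covered by roads have measure $\nu\ge1-2/M$.

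Consider two distinct edges of level $j$ over the same slot. They descend from distinct edges of one copy of level at most $j$. By Lemma~\ref{lem:gadget}(2), they are at distance at least $\Lambda_{j+1}$ at every time that is not discarded. Since speeds are at most $1$, we obtain two facts.
\begin{enumerate}
\item[(S1)] Points that descend from different level-$j$ copies over one window are at distance at least $\Lambda_j/2$.
\item[(S2)] Different roads are at distance at least $2\xi$, where $\xi=\Lambda_{M+1}/4$. (Roads over different slots are separated by the discarded pieces.)
\end{enumerate}

Divide each road of capacity $w$ into gaps of length $\xi/w$. The number of gaps is even. Their endpoints are the \emph{sites} of the road. Each site holds a facility, $w$ red clients and $w$ blue clients. Put $W$ more red clients at the \emph{source}, the origin at time $0$, and $W$ more blue clients at the \emph{sink}, the origin at time $1$. Every cluster must be half red and half blue. Let $k$ be the number of sites minus the integer $k'=W\nu/(2\xi)$.

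The instance has size $n=2^{O(M\log M)}$. If coincident points are not allowed, we can spread them over tiny arcs of the curves in the next proof, with a negligible change in costs.

\begin{lemma}\label{lem:dim}
The instance is $(\kappa,d)$-homogeneous, where $\kappa$ depends only on $d$.
\end{lemma}
\begin{proof}
Every point lies on a source-to-sink curve of speed at most $1$, obtained by following a strand in each copy that is entered. Fix a time, and let $J$ be the deepest level with a window containing it. The positions of all these curves lie in a product $Z_1\times\dots\times Z_J$. By Lemma~\ref{lem:gadget}, each $Z_j$ is $(O(1),d-1)$-homogeneous, with diameter at most $\Lambda_j$ and at most $(\Lambda_j/\Lambda_{j+1})^{d-1}$ points. For $j<J$ it is $\Lambda_{j+1}$-separated.

We cover a ball of radius $R$ in this product by sets of diameter less than $r$. The factors with $j<J$ and $\Lambda_{j+1}>2R$ are constant on the ball, and those with $\Lambda_j<r$ need no subdivision. If at most one factor remains, then $O(R/r)^{d-1}$ sets suffice. Otherwise the remaining indices are $j_1,\dots,j_2$, and the number of sets needed is at most
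\[
O\Big(\frac{R}{\Lambda_{j_1+1}}\Big)^{d-1}\cdot\prod_{j_1<j<j_2}\Big(\frac{\Lambda_j}{\Lambda_{j+1}}\Big)^{d-1}\cdot O\Big(\frac{\Lambda_{j_2}}{r}\Big)^{d-1}=O(R/r)^{d-1}.
\]
Now take an $r$-separated set in a ball of radius $R$ in the instance. Split it into $O(R/r)$ time intervals of length $r/4$. Within each interval, slide the points along their curves to a common time. They remain $r/2$-separated and lie in a ball of radius $O(R)$, so there are $O(R/r)^{d-1}$ of them.
\end{proof}

\subsubsection{Analysis and Running Time}

\begin{lemma}\label{lem:yes}
If there is an exact cover, then $\OPT\le W$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:gadget}(1) recursively. This gives $W$ source-to-sink curves of speed at most $1$, such that a road of capacity $w$ is used by none or by exactly $w$ of them. On each used road, close every second site, leaving the two ends open. This closes $W\nu/(2\xi)=k'$ sites.

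Give each curve a red client at the source, a blue client at the sink, and one client of each color at each closed site on it. Each of its red clients is followed by a blue client at a later time. Pair it with the first such client, and serve both at an open site between them on the curve. Distances along a curve are time differences, so each curve costs $1$. Clients at open sites are served where they are.
\end{proof}

\begin{lemma}\label{lem:no}
If $M\ge2/\epsilon$ and $\OPT\le(1+\epsilon)W$, then some subfamily covers $(1-O(\epsilon))N$ elements exactly once. The hidden constant is absolute.
\end{lemma}
\begin{proof}
Take an optimal solution and \emph{mark} $k'$ closed sites. Draw a \emph{hop} from each red client to its facility, and to each blue client from its facility. By fairness, in-degree equals out-degree at every site. So the hops contain $W$ edge-disjoint walks from source to sink. The net time advance of all hops is $W$, so their total backward movement is at most $\epsilon W/2$.

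We first show that the walks mostly follow roads. A hop is \emph{regular} if it belongs to a client at a marked site and crosses exactly one gap of that road, forward. By (S2), each client at a marked site pays at least one gap length, and these gap lengths sum to $2\xi k'=W\nu\ge(1-\epsilon)W$. If its hop is not regular, the client either pays at least two gap lengths or has a hop going one gap backward. These two cases account for at most $2\epsilon W$ and $\epsilon W/2$ of the sum. So regular hops have total length at least $(1-4\epsilon)W$, and all other hops have total length at most $5\epsilon W$.

View each walk as a polygonal curve. It is \emph{good} at $t\in[0,1]$ if it first reaches time $t$ during a regular hop. These first visits form finitely many arcs of roads, in increasing order of time. Call the remaining arcs of the walk \emph{detours}. If $bad(t)$ counts the walks that are not good at $t$, then $\int_0^1 bad(t)\,dt\le5\epsilon W$. Hence the detours have total length at most $6\epsilon W$.

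From now on we ignore the finitely many times of sites. A road is \emph{active} at $t$ if its gap at time $t$ has a marked end. A walk that is good at $t$ first reaches time $t$ on an active road. A road of capacity $w$ carries at most $w$ such walks, because all regular hops across a gap belong to clients of one color at its only closed end. Let $idle(t)\ge0$ be the total capacity of the active roads minus the number of good walks. The active capacity has integral at most $2\xi k'\le W$, so $\int_0^1 idle(t)\,dt\le5\epsilon W$.

Next we find a window in which few walks misbehave. Choose uniformly a level $j\in[M]$, a window of that level, and times $t_0,t_1,t_2$ in its gate, set and element slots. These slots are disjoint over all levels and windows, and each is a $1/M$ fraction of its window. So each $t_i$ has density at most $30$. Call a walk \emph{broken} if it has a detour of length at least $\Lambda_j/(2M)$ that starts at a time in the chosen window. A detour of length $\lambda$ causes this with probability
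\[
O\Big(\frac1M\sum_{j:\ \Lambda_j\le2M\lambda}\Lambda_j\Big)=O(\lambda).
\]
We may therefore fix the choices so that the number of broken walks, all $bad(t_i)$ and all $idle(t_i)$ are $O(\epsilon W)$. Then $(1-O(\epsilon))W$ walks are \emph{clean}, meaning that they are unbroken and good at $t_0,t_1,t_2$.

By (S1), the road arcs of a clean walk between $t_0$ and $t_2$ all descend from one level-$j$ copy. Project them to time and group $j$, and rescale by $M/\Lambda_j$. The result is a traversal. By Lemma~\ref{lem:gadget}(4), if the walk is on the road of $S$ at $t_1$, then it is on the road of some $x\in S$ at $t_2$.

Finally we pick one copy over the window. For each such copy, let $f$ be its number of clean walks, and let $p$ and $s$ be its active capacities at $t_0$ and $t_1$. Then $p,s\ge f$. Summed over the copies, $p$ and $s$ are at most $(1+O(\epsilon))W$, while $f$ is at least $(1-O(\epsilon))W$. So some copy has $f>0$ and $p+s\le(2+O(\epsilon))f$, and hence $p,s\le(1+O(\epsilon))f$.

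In this copy the gate has capacity $p$, the road of $S$ has capacity $p|S|/N$, and each element road has capacity $p/N$. The sets whose roads are active at $t_1$ have total size $Ns/p\le(1+O(\epsilon))N$. The clean walks show that these sets cover at least $Nf/p\ge(1-O(\epsilon))N$ elements. Thus they cover $(1-O(\epsilon))N$ elements exactly once.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Choose $\epsilon_0$ so that the loss in Lemma~\ref{lem:no} is less than $\zeta$. For large formulas, Lemmas~\ref{lem:cover}, \ref{lem:yes} and~\ref{lem:no} show that a $(1+\epsilon_0)$-approximation decides satisfiability. The metric is $(\kappa,d)$-homogeneous by Lemma~\ref{lem:dim}. The instance is built in time $2^{O(M\log M)}$, and
\[
\log n=O(M\log M)=N_0^{1/(d-1)}\log^{O(1)}N_0.
\]
Since $d>2$ and $\gamma>0$, the construction time and $2^{O(\log^{d-1-\gamma}n)}n^{O(1)}$ are both $2^{o(N_0)}$. This contradicts ETH.
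\end{proof}

\section{Conclusions}

For fixed $l$ and $\epsilon$, we gave a $(1+\epsilon)$-approximation for the fair $k$-median problem, without fairness violation, that runs in time $\tilde O(n)\,2^{O(\log^{d-1}k)}$ in $(\kappa,d)$-homogeneous metrics with $d\ge2$. Under ETH, the exponent $d-1$ is optimal for every $d>2$. The lower bound concerns dimension in the sense of Definition~\ref{def:dim}, and its metrics are not Euclidean. It does not exclude a smaller exponent in $\mathbb R^d$, and it does not address the dependence on $\epsilon$ and $l$.

\end{document}
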